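\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rem}{\begin{remark}\rm}{\end{remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rc}{\mathcal{R}_{\rm coop}}

\title{On Continuous-Time Gaussian Interference and Broadcast Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
We study continuous-time white Gaussian interference and broadcast channels in which the receivers feed their outputs back to their own senders. Suppose first that the noises are equal up to sign and that, once these signs are aligned, the gain of each direct link differs from the other gains leaving the same sender. We determine the feedback capacity region for any number of users. It is the region that would be obtained if the senders cooperated fully and each receiver could use all of its received power for its own message. The analogous statement holds in discrete time at every signal-to-noise ratio. The continuous-time region is also the limit of the capacity regions as a nonsingular noise correlation matrix approaches the singular one.

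We then consider the symmetric $m$-user interference channel with direct gain $a$, cross gain $b>0$ and power $P$, where each user achieves $a^2P/2$ without feedback. For independent noises, we prove that the capacity per user of linear-feedback codes is asymptotic to $(b^2P/2)\, m\log\log m/\log m$, and that arbitrary codes can improve on this by a factor of at most $O(\log m/\log\log m)$. For a fixed noise correlation $0<\rho<1$, the feedback capacity per user over all codes converges to $(P/2)\big(b^2/\rho+(a-b)^2/(1-\rho)\big)$.
\end{abstract}

\section{Introduction} \label{intro}

Under the Brownian motion formulation, a white Gaussian channel with $\ell$ senders, $m$ receivers and no bandwidth limit is given by
\begin{equation} \label{channel}
Y_i(t)=\sum_{j=1}^{\ell} a_{ij}\int_0^t X_j(s)\,ds+B_i(t), \quad i=1,\dots,m,
\end{equation}
where the input $X_j$ has average power at most $P_j$ and the $B_i$ are standard Brownian motions with correlation matrix $K$. Liu and Han~\cite{LH} showed that, without feedback, such channels have very simple capacity regions, which do not depend on $K$. For the interference channel (IC), where sender $i$ has a message for receiver $i$, the region is
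\begin{equation} \label{nofb-ic}
R_i\le a_{ii}^2P_i/2, \quad i=1,\dots,m.
\end{equation}
For the broadcast channel (BC), where a single sender of power $P$ reaches receiver $i$ with gain $\sqrt{snr_i}$, it is
\begin{equation} \label{nofb-bc}
R_1/snr_1+\dots+R_m/snr_m\le P/2.
\end{equation}
They also showed that feedback leaves the capacity region of the multiple access channel unchanged. They gave examples in which it enlarges (\ref{nofb-ic}) and (\ref{nofb-bc}), and asked for the exact feedback capacity region of the BC.

Discrete-time results give little guidance on this question, or on its counterpart for the IC. The main characterizations of feedback capacity hold either up to an additive gap per sample~\cite{ST,MTP} or as the signal-to-noise ratio (SNR) tends to infinity~\cite{AMF,GLSW}. The channel (\ref{channel}) corresponds to a vanishing SNR per sample, where neither kind of statement is informative.

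In this paper, we find the exact feedback capacity regions of both channels when the noises come from a single source, and we determine the asymptotic effect of feedback on the symmetric IC with many users. Our contributions are as follows.

In Section~\ref{single}, we assume that $K$ has rank one and that the gains satisfy an explicit condition, which holds for almost all gains. Theorem~\ref{thm-single} identifies the capacity region with the outer bound obtained by letting all senders cooperate and considering each receiver in isolation. For the BC, the simplex (\ref{nofb-bc}) becomes the box $R_i\le snr_iP/2$. For an IC with nonnegative gains, (\ref{nofb-ic}) becomes
$$
R_i\le \frac12\Big(\sum_{j}a_{ij}\sqrt{P_j}\Big)^2, \quad i=1,\dots,m.
$$
The same region is approached when $K$ is close to the rank-one matrix. Theorem~\ref{thm-discrete} gives the exact discrete-time region at every SNR, where earlier work had established the high-SNR behavior.

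In Section~\ref{many}, we consider ICs with equal powers, equally correlated noises and positive cross gains. We show that the feedback links allow the senders to act together as one regenerative amplifier. For independent noises, this gives each user a rate of order $m\log\log m/\log m$ (Theorem~\ref{thm-ach}). For the symmetric channel, we prove that this rate, including its constant, is optimal among linear-feedback codes (Theorem~\ref{thm-linear}). If the noise correlation is not too small, or if only $o(m/\log m)$ users have messages, the amplifier is asymptotically optimal among all codes (Theorem~\ref{thm-exact}).

For the symmetric IC with direct gain $a\ge0$, cross gain $b>0$, $a\ne b$, and noise correlation $\rho$, the resulting feedback capacities per user are collected below. Without feedback, each entry would be $a^2P/2$.
\begin{center}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lll}
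\hline
$\rho=0$ & $\displaystyle(1+o(1))\,\frac{b^2P}{2}\,\frac{m\log\log m}{\log m}$ & linear feedback, $m\to\infty$\\
$0<\rho<1$ & $\displaystyle\frac P2\Big(\frac{b^2}{\rho}+\frac{(a-b)^2}{1-\rho}\Big)+o(1)$ & all codes, $m\to\infty$\\
$\rho=1$ & $\displaystyle\frac P2\,\big(a+(m-1)b\big)^2$ & all codes, every $m$\\
\hline
\end{tabular}
\end{center}

Two cases are not settled here. For independent noises and unrestricted codes, our bounds for the IC differ by a factor of order $\log m/\log\log m$. We also do not determine the feedback capacity region of the BC with independent noises.

\section{The Channel and Its Sampled Versions} \label{model}

Throughout, $m\ge2$ and logarithms are natural. The messages $M_1,\dots,M_m$ are independent and uniformly distributed. Message $M_i$ is intended for receiver $i$ and is known only to sender $j(i)$, which is said to {\em serve} that receiver. Each sender serves at least one receiver, and it causally observes the output of at least one of the receivers that it serves. The IC is the case $\ell=m$, $j(i)=i$, and the BC is the case $\ell=1$. As in~\cite{LH}, we only consider codes for which (\ref{channel}) has a unique solution. A code of duration $T$ must satisfy
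\begin{equation} \label{power}
\E\int_0^T X_j^2(s)\,ds\le P_jT, \quad j=1,\dots,\ell,
\end{equation}
where $P_j>0$. The capacity region $\mathcal C(K)$ is the closure of the set of rate tuples, in nats per second, that are achievable with vanishing error probability. We write $a_i=(a_{i1},\dots,a_{i\ell})^T$.

Divide time into {\em slots}. If $X_j$ equals $x_j/\sqrt\delta$ throughout a slot of length $\delta$, then the output increments over that slot, divided by $\sqrt\delta$, are
\begin{equation} \label{slot}
y_i=a_i^Tx+z_i, \quad z\sim N(0,K),
\end{equation}
and sender $j$ spends energy $x_j^2$. Since $\delta$ is arbitrary, the discrete-time channel (\ref{slot}) can be used any number of times per second, with the causality of the feedback preserved.

A {\em round} is a protocol for finitely many slots in which the senders start from independent random symbols $\theta_1,\dots,\theta_m$, with $\theta_i$ known to sender $j(i)$.

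\begin{lem} \label{lem-round}
Suppose that in some round sender $j$ spends expected energy $E_j$ and the outputs of receiver $i$ have mutual information $I_i$ with $\theta_i$. If $fE_j\le P_j$ for all $j$, then $(fI_1,\dots,fI_m)\in\mathcal C(K)$.
\end{lem}

\begin{proof}
Run $f'<f$ rounds per second, and take the successive values of $\theta_i$ from an i.i.d.\ random codebook for $M_i$. Averaged over the other codebooks, the channel from $\theta_i$ to receiver $i$ is memoryless. Hence the error probability vanishes at all rates below $f'I_i$. By the law of large numbers, the energy per round converges in $L^1$ to $E_j$, so most codebooks also satisfy (\ref{power}).
\end{proof}

The lemma remains true under the almost sure power constraint of~\cite{LH}, since a sender can stop in the unlikely event that its energy runs out. Thus our results on unrestricted codes hold under either constraint.

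We will use two standard outer bounds. Define
$$
\Rc=\bigcup_{Q}\Big\{(R_1,\dots,R_m)\in\mathbb R_+^m:\ R_i\le \tfrac12\,a_i^TQa_i \mbox{ for all } i\Big\},
$$
where $Q$ ranges over the positive semidefinite $\ell\times\ell$ matrices with $Q_{jj}\le P_j$.

\begin{lem} \label{lem-outer}
\begin{itemize}
\item[(a)] For every $K$, we have $\mathcal C(K)\subset\Rc$.
\item[(b)] For an IC with $K$ invertible, every achievable tuple satisfies $R_i\le \frac12P_i\,c_i^TK^{-1}c_i$, where $c_i=(a_{1i},\dots,a_{mi})^T$.
\end{itemize}
\end{lem}

\begin{proof}
By Girsanov's theorem, the relative entropy of a Brownian motion with an adapted drift, with respect to Wiener measure, is at most half the expected energy of the drift~\cite{Ih}. Therefore $I(M_i;Y_i)\le \frac T2a_i^TQa_i$, where $Q=\frac1T\E\int_0^TXX^Tds$. Fano's inequality and the compactness of the set of admissible $Q$ give (a).

For (b), condition on all messages other than $M_i$. The inputs $X_j$, $j\ne i$, are then causal functions of $Y=(Y_1,\dots,Y_m)$. The mutual information between $M_i$ and $K^{-1/2}Y$ is half the integrated causal mean square error of its drift~\cite{KZZ}. Only $X_i$ contributes to this error, so the information is at most $\frac12c_i^TK^{-1}c_i\,P_iT$.
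\end{proof}

\section{Channels with a Single Noise Source} \label{single}

In this section, $K=\sigma\sigma^T$ for some $\sigma\in\{-1,1\}^m$, so that $B_i=\sigma_iB$ for one Brownian motion $B$. This models receivers whose dominant disturbance is a common external interferer. Unequal noise strengths are absorbed into the gains. We first recall the most closely related results in discrete time.

{\bf Correlated noises.} For perfectly correlated noises and suitable gains, Gastpar, Lapidoth, Steinberg and Wigger~\cite{GLSW} proved that feedback raises the pre-log of the two-user BC and IC to $2$, and that of the $m$-user BC to $m$. They also found the high-SNR asymptote of the two-user BC sum capacity. Ardestanizadeh, Minero and Franceschetti~\cite{AMF} obtained pre-log $m$ for a particular rank-one covariance. The schemes in these works use the feedback linearly.

{\bf Coding techniques.} Mapping a message to a point of the real line goes back to Schalkwijk and Kailath~\cite{SK}, and retransmitting past noise samples so that the receivers can eliminate them is central to~\cite{GLSW}. Using feedback to make one transmission useful to several receivers is an idea of Dueck~\cite{Du}; see also~\cite{MT}. Rounding modulo an integer has been used to exploit perfectly correlated noises in relay channels~\cite{GDY}. Our second phase is the known code for receivers that know each other's messages~\cite{Tu,KS}.

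Multiplying $Y_i$ by $\sigma_i$ makes all the noises equal and turns the gains into $h_{ij}=\sigma_ia_{ij}$. We assume that
\begin{equation} \label{generic}
h_{i,j(i)}\ne h_{k,j(i)} \quad \mbox{whenever } k\ne i.
\end{equation}
The following theorem says that the outer bound $\Rc$ is then attained.

\begin{thm} \label{thm-single}
Assume (\ref{generic}). Then
$$
\mathcal C(\sigma\sigma^T)=\Rc .
$$
Moreover, $\mathcal C(K)$ converges to $\Rc$ in Hausdorff distance as the correlation matrix $K$ tends to $\sigma\sigma^T$.
\end{thm}

Unlimited bandwidth is not needed for the first assertion.

\begin{thm} \label{thm-discrete}
Assume (\ref{generic}). The feedback capacity region of the discrete-time channel (\ref{slot}), with $K=\sigma\sigma^T$ and average energy at most $P_j$ per slot at sender $j$, is
$$
\bigcup_{Q}\Big\{(R_1,\dots,R_m)\in\mathbb R_+^m:\ R_i\le \tfrac12\log(1+a_i^TQa_i) \mbox{ for all } i\Big\},
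$$
where $Q$ ranges over the positive semidefinite matrices with $Q_{jj}\le P_j$.
\end{thm}

Both theorems are proved in Appendix~\ref{app-single}. They rest on the following lemma, which replaces a private message by an index that is known at every terminal except the intended receiver. The cost of doing so does not depend on the size of the message.

\begin{lem} \label{lem-key}
Assume (\ref{generic}) and $K=\sigma\sigma^T$, and let $M_i\in\{0,\dots,N-1\}$. There is a protocol of $m-1$ slots, in which only sender $j(i)$ transmits and its expected energy is at most $m-1$, that produces an index $J_i\in\{0,\dots,N-1\}$ with the following properties:
\begin{itemize}
\item[(a)] all senders, and all receivers other than receiver $i$, know $J_i$;
\item[(b)] receiver $i$ knows $J_i+M_i \bmod N$.
\end{itemize}
\end{lem}

\begin{proof}
Write $h_k=h_{k,j(i)}$. After its sign is aligned, receiver $k$ observes $y_{k,t}=h_kx_t+z_t$ in slot $t$, and the sender learns $z_t$ from its feedback. With $\theta=M_i/N$, it sends
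$$
x_1=\theta, \qquad x_{t+1}=-z_t, \quad t=1,\dots,m-2.
$$
Receiver $k$ computes $U_{k,1}=y_{k,1}$ and $U_{k,t+1}=h_kU_{k,t}+y_{k,t+1}$. By induction,
$$
U_{k,t}=h_k^t\,\theta+z_t, \quad t=1,\dots,m-1.
$$
By (\ref{generic}), the polynomial
$$
p(h)=\prod_{k\ne i}\frac{h-h_k}{h_i-h_k}=\sum_{t=0}^{m-1}p_th^t
$$
is well defined. It equals $1$ at $h_i$ and $0$ at every other $h_k$. Put $W=\sum_{t\ge1}p_tz_t-p_0\theta$. Then
\begin{equation} \label{consensus}
\sum_{t=1}^{m-1}p_tU_{k,t}=W+p(h_k)\theta=\begin{cases}W+\theta,&k=i,\\ W,&k\ne i.\end{cases}
\end{equation}
Sender $j(i)$ knows $W$ because it knows $\theta$ and the noises. Every other sender observes the output of a receiver that it serves. That receiver is not receiver $i$, so the sender obtains $W$ from (\ref{consensus}). Let $J_i=\lfloor NW\rfloor \bmod N$. Receiver $i$ computes $\lfloor N(W+\theta)\rfloor=\lfloor NW\rfloor+M_i$, which proves (b).
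\end{proof}

After the lemma has been applied for each $i$, it remains to deliver $J_i$ to receiver $i$. All senders know $(J_1,\dots,J_m)$, so they can transmit coherently. Receiver $i$ knows every index except its own, so it suffers no interference.

\begin{rem}
For the BC, (\ref{generic}) says that the numbers $\sigma_i\sqrt{snr_i}$ are distinct. Some such condition is needed, since two receivers with the same value observe the same signal up to sign. For example, if $snr_1=snr_2=1$ and $B_2=-B_1$, feedback turns the triangle $R_1+R_2\le P/2$ into the square $R_1,R_2\le P/2$.
\end{rem}

\begin{rem}
If all gains are nonnegative, the choice $Q_{jk}=\sqrt{P_jP_k}$ maximizes every $a_i^TQa_i$ at once, and $\Rc$ is the box described in Section~\ref{intro}. Note also that Lemma~\ref{lem-outer}(a) holds even if every sender knows every message and observes every output. Under the assumptions of Theorem~\ref{thm-single}, such additional information is therefore of no use.
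\end{rem}

\section{Interference Channels with Many Users} \label{many}

We now consider the IC with $P_1=\dots=P_m=P$ and
$$
K=(1-\rho)I+\rho\one\one^T, \quad 0\le\rho<1,
$$
where $\one$ is the all-ones vector. We assume that, for constants $a',b,b'$ that do not depend on $m$,
\begin{equation} \label{positive}
|a_{ii}|\le a', \qquad 0<b\le a_{ij}\le b' \quad (i\ne j).
\end{equation}
The channel is called {\em symmetric} if $a_{ii}=a$ and $a_{ij}=b$ for all $i\ne j$. An important parameter is the variance of the average of the $m$ noises in a slot,
$$
\nu=\rho+\frac{1-\rho}{m}.
$$

{\bf Feedback with many users.} Suh and Tse~\cite{ST} characterized the feedback capacity region of the two-user discrete-time IC to within two bits. Mohajer, Tandon and Poor~\cite{MTP} studied the symmetric $m$-user channel up to an additive gap that depends on $m$. Kramer~\cite{Kr02} designed linear-feedback codes for interference networks, and showed in~\cite{Kr21} that feedback multiplies the sum capacity of the Gaussian multiple access channel by at most about $1.54$, however many users there are.

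{\bf Coherent relaying.} A receiver together with the sender to which it feeds back can act as a relay. Two-hop amplify-and-forward through $m$ relays~\cite{GV} improves the energy efficiency by a factor of order $\sqrt m$~\cite{DH,ND}. Repeated amplification between two clusters of nodes was used for broadcasting by Haddad and L\'ev\^eque~\cite{HL}. The scheme below is a distributed form of Armstrong's super-regenerative receiver~\cite{Ar}.

\subsection{A Distributed Amplifier}

Suppose that the noises are independent and that sender $i$ emits a pulse with energy of order $1/m$. No single receiver can detect it, but it is visible in the average of the $m$ outputs. Each sender now retransmits a filtered copy of its own feedback. The filter is stable, so the individual noises do not build up. The loop that it forms with the channel is unstable, so the common part of the outputs grows until receiver $i$ can read it.

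The following lemma, whose proof is postponed to Appendix~\ref{app-amp}, describes the cost and the output of this procedure. Let $\kappa=b'/b$, let $\tilde c_i$ be the column $(a_{1i},\dots,a_{mi})^T$ with $a_{ii}$ replaced by $b$, and let $z_t\in\mathbb R^m$ be the noise in slot $t$.

\begin{lem} \label{lem-amp}
Assume (\ref{positive}), and fix $\lambda>1$ and $L\ge1$. There is a constant $C$, depending only on $\lambda,L,a',b,b'$, such that for all $m,\rho,i$ and $q>0$ there is a linear protocol in slots $0,1,\dots,n$ with the following properties.
\begin{itemize}
\item[(a)] In slot $0$, sender $i$ sends $\theta\sim N(0,q)$ and the other senders are silent.
\item[(b)] In the remaining slots, each sender spends expected energy at most
$$
E_{\rm amp}=\frac{1}{b^2m^2}\left(\frac{\lambda^2-1}{\log\lambda^2}\,\log m+C\Big(1+\frac q\nu\Big)\right).
$$
\item[(c)] A multiple of the last output of receiver $i$ equals
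\begin{equation} \label{readout}
\hat y=(\pi_0^T\tilde c_i)\,\theta+\sum_{t=0}^{n-1}\lambda^{-t}\pi_t^Tz_t+e_1+e_2.
\end{equation}
Here the $\pi_t$ are deterministic vectors with entries in $[1/(\kappa m),\kappa/m]$, the term $e_1$ is a multiple of $z_{i,n}$ with variance at most $\nu/L$, and $\E e_2^2\le C\nu E_{\rm amp}$.
\end{itemize}
\end{lem}

\subsection{Independent Noises}

Following~\cite{BSW}, we call a code a {\em linear-feedback code} if it uses finitely many slots and the vector of inputs of sender $k$ has the form
\begin{equation} \label{linear}
x_k=v_k(M_k)+F_ky_k,
\end{equation}
where $F_k$ is a strictly lower triangular matrix. The number of slots, the maps $v_k$ and the decoders are arbitrary.

\begin{thm} \label{thm-ach}
Assume (\ref{positive}) and $\rho=0$. As $m\to\infty$, linear-feedback codes allow all users to achieve simultaneously the rate
$$
(1-o(1))\,\frac{b^2P}{2}\,\frac{m\log\log m}{\log m}.
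$$
No feedback code gives any user a rate above $(a'^2+(m-1)b'^2)P/2$.
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{lem-outer}(b). For the lower bound, note that $\nu=1/m$, and apply Lemma~\ref{lem-amp} with $L=1$ and
$$
q=\frac{\log m}{m\log\log m}.
$$
Form a round by running the protocol once for each $i$. Each sender spends expected energy at most
$$
q+mE_{\rm amp}=(1+o(1))\,\frac{\lambda^2-1}{\log\lambda^2}\,\frac{\log m}{b^2m}.
$$
In (\ref{readout}), the coefficient $\pi_0^T\tilde c_i$ is at least $b/\kappa$, and the sum of the remaining terms has second moment $O(1/m)$. Receiver $i$ can therefore estimate $\theta$ with mean square error $D=O(1/m)$. Since $\theta$ is Gaussian,
$$
I_i\ge\tfrac12\log(q/D)\ge(\tfrac12-o(1))\log\log m.
$$
Now apply Lemma~\ref{lem-round}, and note that $(\lambda^2-1)/\log\lambda^2\to1$ as $\lambda\to1$.
\end{proof}

The two logarithms have different origins. Raising a pulse from the noise level of the average to that of a single receiver costs energy proportional to $\log m$. Since this price has to be paid anyway, the pulse may as well have an SNR of almost $\log m$, and it then carries about $\frac12\log\log m$ nats. The next theorem shows that no linear-feedback code does better.

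\begin{thm} \label{thm-linear}
For the symmetric channel with $\rho=0$, the supremum of the sum rates achievable by linear-feedback codes is
$$
(1+o(1))\,\frac{b^2P}{2}\,\frac{m^2\log\log m}{\log m}, \quad m\to\infty.
$$
\end{thm}

\begin{proof}
Achievability follows from Theorem~\ref{thm-ach}. The converse is given in Appendix~\ref{app-linear}.
\end{proof}

\begin{rem}
The signs of the gains matter. If the gain matrix $A$ is a symmetric Hadamard matrix, then $A^2=mI$, and a two-stage scheme of the kind used in~\cite{ST} gives a rate of order $m$. Indeed, let all senders send independent $N(0,1/m)$ symbols $\theta_i$, and then their outputs divided by $\sqrt m$. Each spends energy $3/m$, and receiver $i$ obtains $\sqrt m\,\theta_i$ in noise of variance $2$. By Lemma~\ref{lem-round}, each user achieves $mP\log(3/2)/6$.
\end{rem}

\subsection{Optimality among All Codes}

If fewer pulses have to be amplified, the cost of the amplifier becomes negligible. Each user then does as well as if it had the channel to itself and could observe all $m$ outputs.

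\begin{thm} \label{thm-exact}
Consider the symmetric channel with $\rho=\rho_m\in[0,\rho_0]$, where $\rho_0<1$ is fixed. Suppose that $k_m\ge1$ of the users have messages, that all senders may transmit, and that
\begin{equation} \label{load}
k_m\log m=o(m^2\nu).
\end{equation}
Then the largest rate that these $k_m$ users can achieve simultaneously, over all feedback codes, is
$$
(1+o(1))\,\frac P2\left(\frac{b^2}{\nu}+\frac{(a-b)^2}{1-\rho}\right), \quad m\to\infty.
$$
\end{thm}

\begin{proof}
See Appendix~\ref{app-exact}.
\end{proof}

\begin{rem}
Condition (\ref{load}) holds with all $m$ users active whenever $m\rho_m/\log m\to\infty$, and in particular for every fixed $\rho\in(0,1)$. For independent noises it holds when $k_m=o(m/\log m)$, and each active user then achieves $(1+o(1))\,mb^2P/2$.
\end{rem}

\section{Conclusions and Future Work}

Without feedback, the capacity regions of the continuous-time IC and BC do not depend on the noise correlation, and that of the IC does not depend on the cross gains either. With feedback, these parameters become decisive. Under (\ref{generic}), a single noise source makes full cooperation possible and removes all interference. With independent noises and positive cross gains, the users can still amplify one another's signals, and the rate of each grows almost linearly with their number. Several questions remain.

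1) We conjecture that Theorem~\ref{thm-linear} holds for all feedback codes. Our converse uses linearity only once, in Lemma~\ref{lem-logdet}, to replace a code by a jointly Gaussian one with the same second moments.

2) Theorem~\ref{thm-single} gives no rate for the convergence of $\mathcal C(K)$ to $\Rc$. Such a rate would show how strongly a common interferer must dominate the thermal noise for the scheme to be useful.

3) For independent noises, it would be interesting to know the growth of the feedback gain when the cross gains have arbitrary or random signs.

\section*{Appendices} \appendix

\section{Proofs of Theorems~\ref{thm-single} and~\ref{thm-discrete}} \label{app-single}

\begin{proof}[Proof of Theorem~\ref{thm-discrete}]
{\bf The converse part.} Consider a code with $n$ slots, and put $Q=\frac1n\sum_t\E x_tx_t^T$. Given the messages and the earlier noises, $y_{i,t}$ is Gaussian with variance $1$. Hence
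$$
I(M_i;y_i)\le\sum_{t=1}^n\big(h(y_{i,t})-h(z_{i,t})\big)\le\frac n2\log(1+a_i^TQa_i),
$$
by the maximum entropy property of the Gaussian distribution and concavity. Fano's inequality and compactness complete this part.

{\bf The achievability part.} By continuity, it suffices to consider $Q$ with $Q_{jj}<P_j$, and rates such that each $R_i$ is either zero or less than $\frac12\log(1+a_i^TQa_i)$. Let $N_i=\lfloor e^{nR_i}\rfloor$.

In the first phase, apply Lemma~\ref{lem-key} for $i=1,\dots,m$ in turn. This takes $m(m-1)$ slots and total expected energy at most $m(m-1)$, whatever the value of $n$.

For the second phase, generate for each index tuple in $\prod_i\{0,\dots,N_i-1\}$ an independent codeword, consisting of $n$ i.i.d.\ $N(0,Q)$ vectors in $\mathbb R^\ell$. Sender $j$ transmits the $j$-th component of the codeword with index $(J_1,\dots,J_m)$. Receiver $i$ knows all indices except $J_i$, and applies nearest-neighbor decoding to the $N_i$ remaining candidates.

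The indices are independent of the codebook and of the second-phase noise. Conditionally on them, receiver $i$ thus decodes an i.i.d.\ Gaussian code of size $N_i$ over a point-to-point channel with SNR $a_i^TQa_i$. Its error probability tends to zero. The energy per slot of the transmitted codeword converges in $L^1$ to $Q_{jj}$. For large $n$, some codebook therefore has small error probability and meets the energy constraints, including the cost of the first phase. Finally, receiver $i$ subtracts $J_i$ from $J_i+M_i$ modulo $N_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-single}]
The outer bound is Lemma~\ref{lem-outer}(a). Since $\Rc$ is compact, it suffices to show that for each $R\in\Rc$ and each $\eps>0$, the region $\mathcal C(K)$ contains a point within $\eps$ of $R$ for all $K$ in a neighborhood of $\sigma\sigma^T$.

Choose $Q$ with $R_i\le\frac12a_i^TQa_i$, and a small $\delta>0$. Take the code of the preceding proof for the energy constraints $\delta P_j$ per slot, with rates close to $\frac12\log(1+\delta a_i^TQa_i)$ and with $n$ large. Regard it as a single round whose symbols are its messages. If its error probability is $p_e$, then $I_i\ge(1-p_e)\log N_i-\log2$. Lemma~\ref{lem-round}, with $f$ close to $1/(n\delta)$, gives rates as close as desired to
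$$
\frac1{2\delta}\log(1+\delta a_i^TQa_i),
$$
which tends to $\frac12a_i^TQa_i$ as $\delta\to0$. This settles the case $K=\sigma\sigma^T$.

Now fix this round and use it with a general $K$. Each terminal applies the same formulas to its own observations, and each sender uses the feedback from one fixed receiver. Realize the noise in slot $t$ as $K^{1/2}\xi_t$, where the standard Gaussian vectors $\xi_t$ do not depend on $K$.

Every real number computed in the first phase is then continuous in $K$. At $K=\sigma\sigma^T$, the numbers that are rounded have densities, because $p_{m-1}\ne0$. They are almost surely not integers. Thus, almost surely, all terminals compute the same indices as in the singular case once $K$ is close enough to $\sigma\sigma^T$. The same holds for the nearest-neighbor decisions, since an output is almost surely not equidistant from two distinct candidate signals.

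By dominated convergence, the error probability and the expected energies of the round are continuous at $K=\sigma\sigma^T$. Another application of Lemma~\ref{lem-round} completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem-amp}} \label{app-amp}

Below, $C$ denotes constants that depend only on $\lambda,L,a',b,b'$.

Let $\tilde A$ be the gain matrix with its diagonal entries replaced by $b$. Sender $k$ knows its own input, so it can compute
$$
\tilde y_{k,t}=y_{k,t}-(a_{kk}-b)x_{k,t}=(\tilde Ax_t)_k+z_{k,t}.
$$
Let $d_k\in[mb,mb']$ be the sum of the $k$-th column of $\tilde A$, and let $\Pi$ be obtained from $\tilde A$ by dividing each column by its sum. The columns of $\Pi$ are probability vectors, and its entries lie in $[1/(\kappa m),\kappa/m]$. The same is true of $\Pi^r$ for all $r\ge1$, since each entry of $\Pi\,\Pi^{r-1}$ is a weighted average of entries of $\Pi$.

Put $\mu=\lambda-\lambda^{-1}$, and let $n$ be the least positive integer with $\mu^2\lambda^{2n-2}\ge L/\nu$. Since $1/m\le\nu\le1$,
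\begin{equation} \label{length}
\lambda^{2n}\le C/\nu, \qquad n\le\frac{\log m}{\log\lambda^2}+C.
\end{equation}
Starting from $u_{k,0}=0$, sender $k$ updates
$$
u_{k,t+1}=\lambda^{-1}u_{k,t}+\mu\,\tilde y_{k,t},
$$
and sends $x_{k,t}=u_{k,t}/d_k$ in slots $t=1,\dots,n$. Put $\Phi=\lambda^{-1}I+\mu\Pi$, $\zeta_0=\theta\tilde c_i+z_0$, and $\zeta_t=z_t$ for $t\ge1$. Then $u_{t+1}=\Phi u_t+\mu\zeta_t$, so that
\begin{equation} \label{state}
u_t=\mu\sum_{r=0}^{t-1}\Phi^{r}\zeta_{t-1-r}.
\end{equation}
By the binomial theorem, $\Phi^r$ is a combination of $I,\Pi,\dots,\Pi^r$ with nonnegative coefficients. These sum to $\lambda^r$, and the coefficient of $I$ is $\lambda^{-r}$.

{\bf The energy.} The $k$-th row of $\Phi^r$ is the sum of $\lambda^{-r}$ times the $k$-th unit vector and a vector with entries in $[0,\lambda^r\kappa/m]$. The entries of $K$ are nonnegative and each row of $K$ sums to $m\nu$. Consequently, for $z\sim N(0,K)$,
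$$
\E(\Phi^rz)_k^2\le\lambda^{-2r}+2\kappa\nu+\kappa^2\nu\lambda^{2r}.
$$
The coefficient of $\theta$ in $u_{k,t}$ is at most $C\lambda^t$. Since $\mu^2\sum_{r\ge0}\lambda^{-2r}=\lambda^2-1$, it follows from (\ref{state}) that
$$
\E u_{k,t}^2\le\lambda^2-1+C(\nu+q)\lambda^{2t}.
$$
Summing over $t\le n$, and using (\ref{length}) and $d_k\ge mb$, we obtain (b).

{\bf The output.} In slot $n$, receiver $i$ observes
$$
y_{i,n}=(\Pi u_n)_i+z_{i,n}+(a_{ii}-b)x_{i,n}.
$$
The matrix $\lambda^{-r}\Pi\Phi^r$ is a convex combination of positive powers of $\Pi$. Let $\pi_t^T$ be its $i$-th row for $r=n-1-t$. Dividing $y_{i,n}$ by $\mu\lambda^{n-1}$ gives (\ref{readout}), with
$$
e_1=\frac{z_{i,n}}{\mu\lambda^{n-1}}, \qquad e_2=\frac{(a_{ii}-b)x_{i,n}}{\mu\lambda^{n-1}}.
$$
The bounds in (c) follow from the choice of $n$ and from $\E x_{i,n}^2\le E_{\rm amp}$. \qed

\section{Proof of the Converse in Theorem~\ref{thm-linear}} \label{app-linear}

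We first bound the sum rate by the information available to auxiliary receivers whose outputs are not fed back. Auxiliary receivers are used systematically in~\cite{GN}, and the smoothing step below follows Liu and \"Ozg\"ur~\cite{LO}. We need the following case of Borell's reverse hypercontractive inequality~\cite{Bo}: if $\phi\ge0$ is bounded and measurable, $0<\alpha<1$, and $\xi,\xi'$ are independent standard Gaussian variables, then
\begin{equation} \label{borell}
\E\log\E\big[\phi(\sqrt\alpha\,\xi+\sqrt{1-\alpha}\,\xi')\,\big|\,\xi\big]\ge\frac1{1-\alpha}\log\E\big[\phi(\xi)^{1-\alpha}\big].
\end{equation}
We write $M=(M_1,\dots,M_m)$, and $z^{t-1}$ for all the noises before slot $t$.

\begin{lem} \label{lem-aux}
Let $y_{k,t}=s_{k,t}+z_{k,t}$ for $k\le m$ and $t\le n$, where the $z_{k,t}$ are i.i.d.\ $N(0,1)$ and independent of $M$, and $s_{k,t}$ is a function of $(M,z^{t-1})$. Let $g_{k,t}=s_{k,t}+\sqrt\alpha\,z'_{k,t}$, where $0<\alpha<1$ and the vectors $z'_t$ are i.i.d., independent of $(M,z)$, and have possibly correlated $N(0,1)$ entries. Then
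$$
\sum_{k=1}^mI(M_k;y_k)\le\frac1{1-\alpha}\,I(M,z;g).
$$
\end{lem}

\begin{proof}
Fix $k$, and let $V_t=(y_{k,1},\dots,y_{k,t-1},g_{k,t+1},\dots,g_{k,n})$. Replacing the entries of $g_k$ by those of $y_k$ one at a time gives
\begin{equation} \label{telescope}
I(M_k;y_k)-I(M_k;g_k)=\sum_{t=1}^n\big(H(M_k|V_t,g_{k,t})-H(M_k|V_t,y_{k,t})\big).
\end{equation}
Let $p(\cdot|v,y)$ be the conditional distribution of $M_k$ given $V_t=v$ and $y_{k,t}=y$. Then $\tilde p(\cdot|v,g)=\E\,p(\cdot|v,g+\sqrt{1-\alpha}\,\xi')$ is also a probability distribution. Put $S=(M_k,V_t,s_{k,t})$ and $\phi_S(w)=p(M_k|V_t,s_{k,t}+w)$. The variable $z'_{k,t}$ is independent of $S$. Hence, with $\xi$ standard Gaussian and independent of $S$,
\begin{align*}
-H(M_k|V_t,g_{k,t})&\ge\E\log\tilde p(M_k|V_t,g_{k,t})\\
&\ge\frac1{1-\alpha}\,\E\log\E\big[\phi_S(\xi)^{1-\alpha}\,\big|\,S\big]\\
&\ge\E\log\phi_S(z_{k,t})-\frac1{1-\alpha}\,I(z_{k,t};S).
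\end{align*}
The second line is (\ref{borell}). The third is the variational inequality for the relative entropy between the conditional law of $z_{k,t}$ given $S$ and $N(0,1)$.

Now $\E\log\phi_S(z_{k,t})=-H(M_k|V_t,y_{k,t})$. Moreover, $S$ is a function of $(M,z^{t-1},g)$, and $z_{k,t}$ is independent of $(M,z^{t-1})$. Thus (\ref{telescope}) yields
$$
I(M_k;y_k)\le I(M_k;g)+\frac1{1-\alpha}\sum_{t=1}^nI(z_{k,t};g|M,z^{t-1}).
$$
Sum over $k$. Since the messages are independent, and so are the noises within a slot, the total is at most $I(M;g)+I(z;g|M)/(1-\alpha)$.
\end{proof}

Consider now a linear-feedback code of duration $T$ for the symmetric channel with $\rho=0$. Define
$$
s=b\sum_{k=1}^mx_k, \qquad \Sigma=\mathrm{Cov}(s), \qquad \mathcal E=b^2m\sum_{k=1}^m\E\|x_k\|^2.
$$
By the Cauchy--Schwarz inequality and (\ref{power}),
\begin{equation} \label{trace}
\mathrm{tr}\,\Sigma\le\mathcal E\le b^2m^2PT.
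\end{equation}
The next lemma shows that every eigenvalue of $\Sigma$ of order one uses up about $\log m$ of the budget $\mathcal E$.

\begin{lem} \label{lem-logdet}
For every $\tau>0$ and every integer $1\le r<m$,
$$
\log\det(I+\tau\Sigma)\le\frac{1+\tau/r}{1-r/m}\,\mathcal E.
$$
\end{lem}

\begin{proof}
By (\ref{linear}), all inputs are linear functions of $v=(v_1,\dots,v_m)$ and $z$. We may therefore replace the $v_k$ by independent Gaussian vectors with the same means and covariances, without changing $\Sigma$ or $\mathcal E$. Let $g=\sqrt\tau\,s+z'$, where $z'$ is an independent standard Gaussian vector. Then
$$
I^*:=I(v,z;g)=h(g)-h(z')=\tfrac12\log\det(I+\tau\Sigma).
$$
Put $\tilde y_k=y_k-(a-b)x_k=s+z_k$. By induction on $t$, the input $x_{k,t}$ is a function of $v_k$ and $\tilde y_{k,1},\dots,\tilde y_{k,t-1}$. For any set $J$ of $r$ users,
\begin{equation} \label{split}
I^*=I(v_J;g)+h(g,\tilde y_J|v_J)-h(z')-h(\tilde y_J|g,v_J).
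\end{equation}

The estimate $\hat s_t=(bm/r)\sum_{k\in J}x_{k,t}$ is determined by $v_J$ and the past of $\tilde y_J$. In slot $t$, the pair $(g_t,\tilde y_{J,t})$ observes $s_t$ with total squared gain $\tau+r$. The chain rule and the maximum entropy property give
$$
h(g,\tilde y_J|v_J)\le h(z')+h(z_J)+\frac{\tau+r}2\,\E\|s-\hat s\|^2.
$$
Since conditioning reduces entropy, we also have
$$
h(\tilde y_J|g,v_J)\ge\sum_th(z_{J,t}|g,v,z^{t-1})=h(z_J)-\sum_tI(z_{J,t};g|v,z^{t-1}).
$$
Substituting both bounds into (\ref{split}), we obtain
\begin{equation} \label{subset}
I^*\le I(v_J;g)+\sum_tI(z_{J,t};g|v,z^{t-1})+\frac{\tau+r}2\,\E\|s-\hat s\|^2.
\end{equation}

Now average over a uniformly chosen $J$. For independent $\xi_1,\dots,\xi_m$, the set function $J\mapsto I(\xi_J;g)$ is supermodular and vanishes on the empty set. Its average over sets of size $r$ is therefore at most $(r/m)I(\xi_1,\dots,\xi_m;g)$, which is a form of Han's inequality~\cite{Ha}. Hence the first two terms of (\ref{subset}) average to at most $(r/m)I^*$.

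The variance bound for sampling without replacement shows that $\E\|s-\hat s\|^2$ averages to at most $\mathcal E/r$. We conclude that $(1-r/m)I^*\le(1+\tau/r)\mathcal E/2$.
\end{proof}

We are now ready to prove the converse. The signal at receiver $k$ is $s_k=s+(a-b)x_k$. With independent standard Gaussian vectors $\xi_0,\dots,\xi_m$, define
$$
G_0=s+\sqrt{\alpha/2}\,\xi_0, \qquad G_k=(a-b)x_k+\sqrt{\alpha/2}\,\xi_k.
$$
Lemma~\ref{lem-aux} applies to $g_k=G_0+G_k$. By data processing and the maximum entropy property,
\begin{equation} \label{sumrate}
(1-\alpha)\sum_kI(M_k;y_k)\le\frac12\log\det\Big(I+\frac2\alpha\Sigma\Big)+\frac{(a-b)^2}{\alpha b^2m}\,\mathcal E.
\end{equation}
For large $m$, choose
$$
\alpha=\frac1{\log\log m}, \quad r=\Big\lceil\frac m{\log m}\Big\rceil, \quad \tau=\frac m{(\log m)^2}, \quad w_0=\log m\,\log\log m,
$$
and put $\Lambda=\log(1+2w_0/\alpha)=(1+o(1))\log\log m$. For every $w\ge0$,
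\begin{equation} \label{scalar}
\log\Big(1+\frac{2w}\alpha\Big)\le\frac{\Lambda}{\log(1+\tau w_0)}\,\log(1+\tau w)+\frac\Lambda{w_0}\,w.
\end{equation}
Indeed, since $2/\alpha<\tau$, the left-hand side is a convex function of $\log(1+\tau w)$ that vanishes at zero. The first term on the right therefore suffices when $w\le w_0$. The left-hand side is also concave in $w$, so the second term suffices when $w\ge w_0$.

Sum (\ref{scalar}) over the eigenvalues of $\Sigma$, and use Lemma~\ref{lem-logdet} and (\ref{trace}). Since $\log(1+\tau w_0)=(1+o(1))\log m$ and $\Lambda/w_0=O(1/\log m)$,
$$
\log\det\Big(I+\frac2\alpha\Sigma\Big)\le(1+o(1))\,\frac{\log\log m}{\log m}\,\mathcal E.
$$
The last term of (\ref{sumrate}) is of smaller order, so
$$
\frac1T\sum_kI(M_k;y_k)\le(1+o(1))\,\frac{b^2P}2\,\frac{m^2\log\log m}{\log m},
$$
where the $o(1)$ term does not depend on the code. The path $Y_k$ consists of the samples $y_k$ and Brownian bridges that are independent of all messages and samples. Thus $I(M_k;Y_k)=I(M_k;y_k)$, and Fano's inequality completes the proof. \qed

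\section{Proof of Theorem~\ref{thm-exact}} \label{app-exact}

Put
$$
\Gamma=\frac{b^2}\nu+\frac{(a-b)^2}{1-\rho},
$$
and note that $\Gamma\nu$ is bounded above and below by positive constants.

{\bf The converse part.} The matrix $K$ has eigenvalue $m\nu$ on $\one$ and eigenvalue $1-\rho$ on its orthogonal complement. Decomposing $c_i$ accordingly, we find
$$
c_i^TK^{-1}c_i=\frac{(b+(a-b)/m)^2}{\nu}+\frac{(a-b)^2(1-1/m)}{1-\rho}=(1+o(1))\,\Gamma.
$$
This part now follows from Lemma~\ref{lem-outer}(b).

{\bf The achievability part.} Fix $\eps,\eta>0$, and apply Lemma~\ref{lem-amp} with $b'=b$ and $q=\eta/\Gamma$. Then $\pi_t=\one/m$. Writing $\bar z$ for the average of the noises in slot $0$, we see that receiver $i$ has
$$
y_{i,0}=a\theta+z_{i,0}, \qquad \hat y=b\theta+\bar z+e_1'+e_2.
$$
Here $e_1'$ is independent of $(\theta,z_0)$ and has variance at most $\nu\big(1/(\lambda^2-1)+1/L\big)$, while $\E e_2^2=o(\nu)$. The receiver forms
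\begin{align*}
Z&=\frac b\nu\,\hat y+\frac{a-b}{1-\rho}\,(y_{i,0}-\hat y)\\
&=\Gamma\theta+\frac b\nu\,\bar z+\frac{a-b}{1-\rho}\,(z_{i,0}-\bar z)+\gamma(e_1'+e_2),
\end{align*}
where $\gamma=b/\nu-(a-b)/(1-\rho)$ satisfies $\gamma^2\nu\le2\Gamma/(1-\rho_0)$.

The variables $\bar z$ and $z_{i,0}-\bar z$ are independent, with variances $\nu$ and $(1-\rho)(1-1/m)$. They contribute variance at most $\Gamma$ to $Z$. Choose $\lambda$ and $L$, independently of $m$, so large that $\gamma e_1'$ has variance at most $\eps\Gamma$. Then $Z/\sqrt\Gamma$ is the sum of the signal $\sqrt\Gamma\,\theta$ of variance $\eta$, an independent noise of variance at most $1+\eps$, and a term that tends to zero in $L^2$. Since $\theta$ and $Z$ are jointly Gaussian,
$$
I(\theta;Z)\ge\frac12\log\Big(1+\frac\eta{1+\eps}\Big)-o(1).
$$

Form a round by running the protocol once for each of the $k_m$ active users. Since $q$ is of order $\nu$ and $E_{\rm amp}=O(\log m/m^2)$, condition (\ref{load}) shows that each sender spends at most $q+k_mE_{\rm amp}=(1+o(1))q$. By Lemma~\ref{lem-round}, every active user achieves
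$$
(1-o(1))\,\frac{P\Gamma}{2}\cdot\frac1\eta\log\Big(1+\frac\eta{1+\eps}\Big).
$$
Letting $\eps$ and $\eta$ tend to zero completes the proof. \qed

\end{document}
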